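# The price of monotonicity for frontier estimation in nonparametric location-scale models

Claude

*Autonomous unpublished manuscript*

## Abstract

The free disposal hull never underestimates the minimal cost, and its benchmark never rises when firms improve or new firms enter. Pre-whitening by a location-scale model can remove the curse of dimensionality caused by environmental factors. We show that no estimator can remove it while keeping even one of these three properties.

We estimate the conditional frontier at an interior point, with $d_x$ outputs, $d_z$ environmental factors, bounded errors, $s$-Hölder location and scale functions, and a Lipschitz pure frontier. Let $n^{-1/\alpha}$ be the optimal rate when location and scale are known. For $s\ge2$, each property limits the rate to $n^{-1/\gamma}$, where
$$\gamma=\alpha+\tfrac12\{d_z+\min(d_x,d_z)\},$$
with $n/\log n$ in place of $n$ when $d_z>d_x$. (For the entry property the bound holds along a subsequence.) One bandwidth-free estimator has all three properties and attains this rate. We obtain the corresponding rate for every $s>0$.

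For $\alpha>2$ we also determine how large the violation must be. Suppose that raising costs by at most $\Delta$ may lower the benchmark by at most $\eta\Delta$. The minimax rate is then $n^{-1/(\alpha+d_z/s)}$ for every $0<\eta<1$. It jumps to $n^{-1/\alpha}$ for every $\eta>1$, provided $s(\alpha-2)>d_z$.

**Key Words:** Conditional Efficiency, Free Disposal Hull, Minimal Extrapolation, Minimax Lower Bounds, Pre-whitening.

## 1 Introduction

An estimated cost frontier serves as a benchmark for firms, and it is judged by more than its accuracy. The free disposal hull (FDH) of Deprins et al. (1984) has three properties that make it easy to defend. It never asks for an unattainable cost, it does not become more lenient when the observed firms improve, and it does not become more lenient when firms are added. All three come from the minimal extrapolation principle of Banker et al. (1984), whose role in regulation is analyzed by Bogetoft (1997). Without environmental factors they cost nothing in rate, since the FDH is rate optimal (Korostelev et al., 1995; see Park et al., 2000, and Daouia et al., 2010, for its pointwise behavior).

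When firms face different environments $Z$, the conditional FDH compares a firm only with its neighbors in $Z$ (Cazals et al., 2002, Daraio and Simar, 2005, Jeong et al., 2010). Its accuracy deteriorates with the dimension of $Z$. Florens, Simar and Van Keilegom (2011), hereafter FSV, remove the effect of $Z$ by location-scale regressions and apply the FDH to all the residuals. They obtain a root-$n$ limit for the whitened order-$m$ frontier, and consistency for the full frontier. An elementary argument (Lemma 4 below) shows that with enough smoothness the rate for the full frontier is also free of the dimension of $Z$.

The whitened estimator, however, loses the three properties. A firm can be declared inefficient because a rival in another environment has *raised* its cost (Section 6). One might hope to repair this with another first step, particularly since FSV show that their model is valid for any choice of location and scale functionals.

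We prove that no such repair exists. For bounded errors, Hölder location and scale functions and a Lipschitz pure frontier, we find the best pointwise rate compatible with each property, including its logarithmic factor. The rate is the same for all three, and the lower bound persists when the scales are constant and the locations are quadratic polynomials. We then allow limited violations. When $\alpha>2$, which includes every model with two or more outputs, beating the rate of local methods requires the benchmark to be able to fall one for one with a rise in costs. Any larger allowance is enough.

Closest in technique is the work on regression with one-sided errors, where rates of the form $n^{-1/(\alpha+d/s)}$ appear (Hall and Van Keilegom, 2009, Jirak et al., 2014). Our estimator takes an envelope over a Hölder ball, as does the maximum likelihood estimator of Reiß and Selk (2017). The saturation at $s=2$ is a nonlinear analogue of the one for positive linear operators (Korovkin, 1960). Our logarithmic factor comes from the usual second-moment method for mixtures (Ingster and Suslina, 2003). The lower bounds in these frontier and boundary papers concern unrestricted estimators, and we know of no earlier minimax result under the constraints studied here. Our argument uses laws that are easy to tell apart, but are ordered in a way that misleads every monotone rule.

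Section 2 defines the properties and Section 3 the model. Section 4 gives the estimator and the theorems. Sections 5 and 6 discuss and illustrate them, and Section 7 concludes. The proofs are in the Appendix.

## 2 Basic Notations

A firm has outputs $X\in\mathbb R^{d_x}$, cost $Y\in\mathbb R$ and environment $Z\in R_Z=[-1,1]^{d_z}$, with $d_x,d_z\ge1$. Write $W=(X,Y)$. Inequalities, products and ratios of vectors are componentwise, and a scalar added to a vector is added to each component. We write $|\cdot|$ for the maximum norm and $|\cdot|_1$ for the $\ell_1$ norm. The target is
$$\tau=\tau(x,z)=\inf\{y:P(Y\le y\mid X\ge x,Z=z)>0\}.$$
We place the origin at the point of interest, so $x=0$ and $z=0$. All variables will be bounded, and an affine change of units makes costs and outputs positive.

An estimator $T$ is a measurable function of a finite sample $S=(X_i,Y_i,Z_i)_{i\le n}$, with values in $(-\infty,\infty]$. Given a class $\mathcal P$ of laws, we consider three properties.

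- **(P1) Inner approximation.** $T\ge\tau$ almost surely, for i.i.d. samples from any $P\in\mathcal P$.
- **(P2) Monotonicity under dominance.** $T(S')\le T(S)$ if $Z_i'=Z_i$, $X_i'\ge X_i$ and $Y_i'\le Y_i$ for all $i$.
- **(P3) Monotonicity under entry.** $T(S')\le T(S)$ if $S$ is obtained by deleting firms from $S'$.

We say that $T$ has *reversal at most $\eta$* if
$$T(S')\ge T(S)-\eta\Delta$$
whenever $S'$ is obtained from $S$ by raising each cost by an amount in $[0,\Delta]$, leaving outputs and environments unchanged. Property (P2) implies reversal zero.

All $O_P$ statements are uniform over $\mathcal P$. A sequence $v_n$ is the *minimax rate* of a family of estimators if some member has error $O_P(v_n)$ and, for some $c>0$, every member satisfies
$$\liminf_{n\to\infty}\ \sup_{P\in\mathcal P}P^n(|T-\tau|\ge cv_n)\ge1/3. \tag{1}$$

## 3 The Location-Scale Model

The model of FSV is
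$$X=\mu_1(Z)+\sigma_1(Z)\varepsilon_1,\qquad Y=\mu_2(Z)+\sigma_2(Z)\varepsilon_2, \tag{2}$$
where $\varepsilon=(\varepsilon_1,\varepsilon_2)$ is independent of $Z$ and has standardized components. Put $\mu=(\mu_1,\mu_2)$ and $\sigma=(\sigma_1,\sigma_2)$. The pure frontier is $\varphi(v)=\inf\{w:P(\varepsilon_1\ge v,\varepsilon_2\le w)>0\}$, and
$$\tau=\mu_2(z)+\sigma_2(z)\varphi(t),\qquad t=\frac{x-\mu_1(z)}{\sigma_1(z)}.$$

Fix $s>0$, $\beta\ge0$ and a constant $L\ge L_0(s,\beta,d_x,d_z)$. Let $\mathcal H(s,L)$ consist of the functions on $R_Z$ whose derivatives up to order $\lceil s\rceil-1$ are bounded by $L$, those of top order being Hölder with exponent $s-\lceil s\rceil+1$ and constant $L$. Let $\mathcal M$ be the set of pairs $(\mu,\sigma)$ with all components in $\mathcal H(s,L)$ and $\sigma\ge1/L$.

The class $\mathcal P$ consists of the laws (2) that satisfy conditions (A1)–(A4) in the Appendix. In brief, $(\mu,\sigma)\in\mathcal M$, the design density is bounded above and below, and $\varepsilon$ is bounded with a bounded density. Near $t$, the frontier $\varphi$ is Lipschitz and the density at height $u$ above it is at least $u^\beta/L$. We put
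$$\alpha=d_x+1+\beta .$$

**Interpretation**

The case $\beta=0$ is the usual sharp frontier. If $\mu$ and $\sigma$ were known, the FDH of the true errors would converge at the rate $n^{-1/\alpha}$. Escaping the curse of dimensionality in $Z$ means attaining this rate.

The target itself obeys the population versions of (P2) and (P3). It cannot rise when the firms in each environment improve, or when their support grows. The question is what it costs to demand the same of an estimator.

## 4 Estimation

### 4.1 The proposed estimator

Any candidate $\omega=(\bar\mu,\bar\sigma)$ transports the observed firms to the environment $z$:
$$(X_i^\omega,Y_i^\omega)=\bar\mu(z)+\bar\sigma(z)\,\frac{W_i-\bar\mu(Z_i)}{\bar\sigma(Z_i)}.$$
Let $T_\omega=\min\{Y_i^\omega:X_i^\omega\ge x\}$ be the FDH of the transported firms, with $\min\emptyset=\infty$. The estimator of FSV is $T_{\hat\omega}$, where $\hat\omega$ is obtained by regression. We take instead the most lenient candidate:
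$$\tilde\tau=\sup_{\omega\in\mathcal M}T_\omega .$$
Each $T_\omega$ is lower semicontinuous in the data, so $\tilde\tau$ is measurable. It involves no bandwidth.

### 4.2 Asymptotic results

Let $r=\min(s,2)$. Put $k=\min(d_x,d_z)$ if $s>1$, and $k=0$ if $s\le1$. Define
$$\gamma=\alpha+k+\frac{d_z-k}{r},\qquad
a_n=\begin{cases}(\log n/n)^{1/\gamma}&\text{if }0<k<d_z,\\ n^{-1/\gamma}&\text{otherwise.}\end{cases}$$

**Theorem 1** *Assume (A1)–(A4). There is $c>0$ such that:*

*(i) Every estimator with property (P1), and every estimator with property (P2), satisfies (1) with $v_n=a_n$.*

*(ii) Every estimator with property (P3) satisfies the same bound with $\limsup$ in place of $\liminf$.*

*Both statements remain true on the submodel where $Z$ is uniform, $\sigma$ is constant and, if $s\ge2$, $\mu$ is a polynomial of degree at most two.*

For (ii) we show more precisely that, for every large $n$, the bound holds at sample size $n$ or at a fixed multiple of $n$. Some such qualification is needed, because (P3) places no restriction on a single sample size.

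**Theorem 2** *Assume (A1)–(A4). The estimator $\tilde\tau$ has properties (P1), (P2) and (P3), and $\tilde\tau-\tau=O_P(a_n)$.*

The exponent has a geometric meaning. To reach accuracy $\delta$, a monotone rule can use only firms whose environment lies in a thin box at $z$. The box has $k$ sides of length $\delta$, along which the outputs shift at first order, and $d_z-k$ sides of length $\delta^{1/r}$. It must contain a firm within $\delta$ of the frontier point, and such firms have frequency $\delta^\alpha$. The logarithm pays for the unknown orientation of the box.

We now allow reversals. Put
$$b_n=n^{-1/(\alpha+d_z/s)},\qquad e_n=(\log n/n)^{1/(2+d_z/s)}.$$

**Theorem 3** *Assume (A1)–(A4) and $\alpha>2$. Consider the estimators with reversal at most $\eta$.*

*(i) If $\eta=0$, their minimax rate is $n^{-1/(\alpha+d_z/r)}$.*

*(ii) If $0<\eta<1$, their minimax rate is $b_n$.*

*(iii) If $\eta>1$, one of them has error $O_P(n^{-1/\alpha}+e_n)$, which is smaller than $b_n$ by a power of $n$. If moreover $s(\alpha-2)>d_z$, their minimax rate is $n^{-1/\alpha}$, and this is also the minimax rate of all estimators.*

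The estimator in (iii) uses the freedom to choose the location functional that FSV establish in their Lemma 4. It centers costs at a low quantile. This quantile is close to the frontier, so the estimated scale has little influence on the result.

## 5 Practical Aspects

**Efficiency scores**

Theorem 1 carries over to the pure inefficiency $\rho=(y-\tau)/\sigma_2(z)$ of a given firm $(x,y,z)$. Subtract $\delta$ from all costs in its proof and take $y=0$. Then $\rho=0$ under each $P_j$, and $\rho$ equals some $\rho_0\asymp\delta$ under $P_0$. Replacing the event $\{T<\delta/2\}$ by $\{\hat\rho>\rho_0/2\}$ gives the same bounds for scores that never overstate inefficiency, or never fall when the sampled firms improve, or never fall when firms enter.

**Reversals occur on ordinary data**

The proof of Theorem 3(ii) compares two samples that are both drawn from the model. With probability at least $2/3$, the second differs from the first only by cost increases of at most $\delta=cb_n$. Any estimator with uniform error $o_P(b_n)$ falls by $\delta(1+o_P(1))$ between them.

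**Prior information**

The estimator $\tilde\tau$ requires $s$ and $L$ to be specified. Enlarging $L$ by a constant factor preserves its three properties and its rate. We do not study its computation.

## 6 Numerical Illustrations

**Example 1**

Take two environments with three firms each, all meeting the output requirement, and costs $(1,2,3)$ in both. Whiten by group means and standard deviations, with divisor 3. The benchmark in the first environment is 1.

Now raise the middle cost in the *second* environment from 2 to 3. The smallest residual moves from $-\sqrt{3/2}$ to $-\sqrt2$, and the benchmark in the first environment falls to $2-2/\sqrt3\approx0.85$. Its best firm is no longer efficient, although no firm has improved.

**Example 2**

The table gives the number $g$ in the rate $n^{-1/g}$, for $\beta=0$ and ignoring logarithms. Smaller is better.

| $(d_x,d_z,s)$ | (P1), (P2) or (P3) | $\eta=0$ | $0<\eta<1$ | $\eta>1$ |
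|---|---|---|---|---|
| $(2,1,2)$ | 4 | 3.5 | 3.5 | 3 |
| $(2,4,8)$ | 6 | 5 | 3.5 | 3 |
| $(4,10,10)$ | 12 | 10 | 6 | 5 |

The conditional FDH with a nonrandom bandwidth has property (P2). For $d_x=1$ and $\beta=0$, the rate $n^{-2/(d_z+4)}$ quoted for it in Section 2 of FSV is faster than $a_n$. It therefore cannot hold uniformly over $\mathcal P$.

## 7 Conclusions

Under (A1)–(A4), an estimator of the conditional frontier cannot be free of the dimension of $Z$ and also keep one of the three properties of the FDH. Keeping one costs as much as keeping all three, and the price is the rate $a_n$. When $\alpha>2$, the rate $b_n$ cannot be beaten with reversal below one, and can be beaten with any reversal above one. We have not determined the rate at $\eta=1$ exactly, nor treated convex technologies.

## Appendix: Proofs

**(A1)** $Z$ has a density on $R_Z$ with values in $[1/L,L]$.

**(A2)** $(\mu,\sigma)\in\mathcal M$.

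**(A3)** $|\varepsilon|\le L$, and $\varepsilon$ has a density $f\le L$.

**(A4)** On $\{v:|v-t|\le1/L\}$ the function $\varphi$ is finite and $L$-Lipschitz, and $f(v,\varphi(v)+u)\ge u^\beta/L$ for $0<u\le1/L$.

Constants $c,C$ depend only on $(s,\beta,L,d_x,d_z)$ and may change from line to line. Define
$$\Gamma(\delta)=\{(v,w):t+\delta\le v\le t+2\delta,\ \varphi(v)\le w\le\varphi(v)+\delta\}.$$
By (A4), for $\delta\le1/(2L)$,
$$P(\varepsilon\in\Gamma(\delta))\ge c\delta^\alpha,\qquad w\le\varphi(t)+(2L+1)\delta\ \text{ on }\Gamma(\delta). \tag{3}$$

In the lower bounds, $Z$ is uniform on $R_Z$ and $U$ has density $(1+\beta)u^\beta$ on $[0,1]$. The variables used to build each law are independent. We put $g(u)=\sum_l|u_l|^r$, which lies in a Hölder ball of order $s$, and write $\mathbf 1'v$ for the sum of the components of $v$.

**Proof of Theorem 1.** Let $\delta=c_0a_n$, with $c_0$ small, and let $h=\delta^{1/r}$.

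*Step 1: the laws.* Define linear maps $A_j:\mathbb R^{d_z}\to\mathbb R^{d_x}$, $j=1,\dots,J$, as follows.

- If $k=0$, take $J=1$ and $A_1=0$.
- If $k=d_z$, take $J=1$ and $A_1u=(u,0,\dots,0)$.
- If $0<k<d_z$, so that $k=d_x$, take $J=\lfloor(h/\delta)^{1/2}\rfloor$ and $A_ju=\frac12(u_1+\frac jJu_{d_z},u_2,\dots,u_k)$.

In all cases $|A_ju|\le1$ on $R_Z$. Put
$$\tau_0(v)=\mathbf 1'v+\tfrac12|v|_1,\qquad
\tau_j(v,u)=\mathbf 1'v-\tfrac12|v-A_ju|_1+\delta-g(u).$$
The laws depend on two constants. For (P2) take $\pi=2^{-d_x-1}$ and $\lambda=1/2$. For (P1) and (P3) take $\pi=1$ and $\lambda=1+d_z+2d_x$.

Under $P_0$, $W$ is independent of $Z$. With probability $\pi$ the firm is *regular*: $X$ is uniform on $[-1,1]^{d_x}$ and $Y=\tau_0(X)+U$. Otherwise it is *poor*: $W$ is uniform on $[-5,-4]^{d_x}\times[3d_x+2,3d_x+3]$.

Under $P_j$, $X=A_jZ+V$ with $V$ uniform on $[-2,2]^{d_x}$, and
$$Y=\tau_j(X,Z)+\lambda U=\{\mathbf 1'A_jZ+\delta-g(Z)\}+\{\mathbf 1'V-\tfrac12|V|_1+\lambda U\}.$$

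These are models (2) with constant scales. Their error laws do not depend on $n$ or $j$, and their locations lie in a fixed Hölder ball. The functions $\mathbf 1'v\pm\frac12|v|_1$ are increasing and Lipschitz, so near $v=0$ they are the pure frontiers before standardization. Hence all these laws belong to $\mathcal P$ when $L\ge L_0$. The target is $0$ under $P_0$ and $\delta$ under $P_j$.

*Step 2: removing a small set from $P_0$.* Let $N_j=\{u\in R_Z:|A_ju|_1<2\delta,\ g(u)<\delta\}$. Since
$$\tau_j(v,u)-\tau_0(v)=\delta-g(u)-\tfrac12|v|_1-\tfrac12|v-A_ju|_1,$$
the triangle inequality gives
$$\tau_j\le\tau_0+\delta\ \text{ everywhere},\qquad \tau_j\le\tau_0\ \text{ unless }u\in N_j\text{ and }|v|_1<2\delta. \tag{4}$$
Define
$$G_j=\{Z\in N_j,\ |X|_1<2\delta,\ Y-\tau_0(X)<2\delta\},\qquad Q_j=P_0(\,\cdot\mid G_j^c).$$
The volume of $N_j$ is at most $C\delta^kh^{d_z-k}$, and $P_0(G_j\mid Z)\le C\delta^\alpha$. So $p_j:=P_0(G_j)\le C\delta^\gamma$. If $j\ne l$, then $|u_{d_z}|<8J\delta\le8h/J$ on $N_j\cap N_l$. So $p_{jl}:=P_0(G_j\cap G_l)\le C\delta^\gamma/J$.

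For large $n$ and all $j,l$, with $p_{jj}=p_j$,
$$E_{P_0^n}\Big[\frac{dQ_j^n}{dP_0^n}\frac{dQ_l^n}{dP_0^n}\Big]
=\Big\{\frac{1-p_j-p_l+p_{jl}}{(1-p_j)(1-p_l)}\Big\}^n\le e^{2np_{jl}}.$$
The mixture $\bar Q=J^{-1}\sum_jQ_j^n$ therefore satisfies
$$1+\chi^2(\bar Q,P_0^n)\le J^{-1}e^{Cn\delta^\gamma}+(1-J^{-1})e^{Cn\delta^\gamma/J}.$$
In the first two cases $J=1$ and $n\delta^\gamma=c_0^\gamma$. In the third, $n\delta^\gamma=c_0^\gamma\log n$ and $J\ge n^{(1-1/r)/(3\gamma)}$ for large $n$. So in every case, for $c_0$ small and $n$ large, $\chi^2\le1/4$, and the total variation distance is at most $1/4$. Thus
$$P_0^n(T\ge\delta/2)+\max_jQ_j^n(T<\delta/2)\ge3/4. \tag{5}$$

It remains to prove that, uniformly in $j$,
$$Q_j^n(T<\delta/2)\le P_j^{N}(T<\delta/2)+o(1), \tag{6}$$
with $N=n$ under (P1) or (P2), and $N$ a fixed multiple of $n$ under (P3). Indeed, (5) and (6) show that under one of the laws the error is at least $\delta/2$ with probability at least $3/8-o(1)$. Since $a_N\le a_n$, the theorem then follows.

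*Step 3: properties (P1) and (P3).* Here $\pi=1$. By (4) and the definition of $G_j$, we have $Q_j$-almost surely
$$\tfrac12\{Y-\tau_0(X)\}\le Y-\tau_j(X,Z)\le\lambda,\qquad |X-A_jZ|\le2.$$
Comparing densities gives $Q_j\le MP_j$, for an integer $M\ge2$ independent of $n$ and $j$.

Under (P1), $T\ge\delta$ holds $P_j^n$-almost surely, hence $Q_j^n$-almost surely. This gives (6).

Under (P3), write $P_j=M^{-1}Q_j+(1-M^{-1})Q_j'$ with $Q_j'$ a probability measure. With probability at least $1-2/n$, a sample of size $N=2Mn$ from $P_j$ contains at least $n$ draws from the first component. The first $n$ of them form a sample from $Q_j$, and adding the other firms cannot raise $T$. This gives (6).

*Step 4: property (P2).* Fix $u$ and draw $(X,Y)$ from $Q_j(\cdot\mid Z=u)$. We construct $(X',Y')$ with law $P_j(\cdot\mid Z=u)$ such that $X'\ge X$ and $Y'\le Y$.

For large $n$, the outputs of regular firms have a subdensity at most $2\pi2^{-d_x}=4^{-d_x}$, supported on $[-1,1]^{d_x}$. Under $P_j(\cdot\mid Z=u)$ the density of the outputs equals $4^{-d_x}$ on that cube. So we can set $X'=X$ for regular firms, and draw $X'$ from the remaining mass for poor firms.

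For a poor firm, draw $Y'$ from its required conditional law given $X'$. The inequalities hold because $X'\ge-3$ and $Y'\le3d_x+2$.

For a regular firm there are two cases.

- If $u\in N_j$ and $|X|_1<2\delta$, then $Y-\tau_0(X)$ has the law of $U$ given $U\ge2\delta$. This law is stochastically larger than that of $\max(U,2\delta)\ge\delta+U/2$.
- Otherwise $Y-\tau_0(X)$ has the law of $U\ge U/2$.

By (4), in both cases $Y$ given $X$ is stochastically larger than $\tau_j(X,u)+U/2$. The quantile coupling gives $Y'\le Y$.

Let $P_j'$ have the conditional laws of $P_j$ and the $Z$-marginal of $Q_j$. Coupling the firms independently and using (P2), we get $Q_j^n(T<\delta/2)\le(P_j')^n(T<\delta/2)$. Finally, $dP_j'/dP_j=\{1-P_0(G_j\mid Z)\}/(1-p_j)$, so
$$n\chi^2(P_j',P_j)\le Cn\delta^\alpha p_j\le C\delta^\alpha\log n\to0.$$
This gives (6). □

**Proof of Theorem 2.** Each $T_\omega$ has properties (P2) and (P3), because the transport is increasing in each coordinate. These properties pass to the supremum. For the true $\omega$,
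$$T_\omega=\mu_2(z)+\sigma_2(z)\min\{\varepsilon_{2i}:\varepsilon_{1i}\ge t\}\ge\tau$$
almost surely, which gives (P1).

For the rate, let $e^*=(t,\varphi(t))$. For $\omega=(\bar\mu,\bar\sigma)\in\mathcal M$ put
$$\Phi(u)=(\Phi_1(u),\Phi_2(u))=\bar\mu(0)+\bar\sigma(0)\frac{\mu(u)+\sigma(u)e^*-\bar\mu(u)}{\bar\sigma(u)}.$$
Then $\Phi(0)=(x,\tau)$ and
$$(X_i^\omega,Y_i^\omega)=\Phi(Z_i)+D_i(\varepsilon_i-e^*), \tag{7}$$
where $D_i$ is diagonal with entries in $[L^{-3},L^3]$.

Let $\delta$ be small. The components of $\Phi$ lie in $\mathcal H(s,C)$. Hence
$$\big|\,(x-\Phi_1(u),\ \Phi_2(u)-\tau)-Bu\,\big|\le C(|u|^r+\delta),\qquad u\in R_Z, \tag{8}$$
for a $(d_x+1)\times d_z$ matrix $B$ with entries in $\delta\mathbb Z\cap[-C,C]$. We take $B=0$ if $s\le1$, and round the Jacobian at $0$ otherwise.

We claim that there is a box $R_B\subset R_Z$, depending only on $B$ and $\delta$, with volume $\delta^{k+(d_z-k)/r}$, on which $|u|^r\le C\delta$ and $Bu\le C\delta$. If $k=0$ take $[0,\delta^{1/r}]^{d_z}$. If $k=d_z$ take $[0,\delta]^{d_z}$.

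In the remaining case, the subspace $\{u:Bu\in\mathbb R\mathbf 1\}$ has codimension at most $d_x=k$. Choose $d_z-k$ orthonormal vectors in it, and change their signs so that their images under $B$ are nonpositive. Complete them to an orthonormal basis. Let $R_B$ be the set of points whose first $d_z-k$ coordinates in this basis lie in $[0,\delta^{1/r}]$, and whose other coordinates lie in $[0,\delta]$. This proves the claim.

By (8), $\Phi_1\ge x-C_1\delta$ and $\Phi_2\le\tau+C_1\delta$ on $R_B$. Suppose some firm has $Z_i\in R_B$ and $\varepsilon_i\in\Gamma(L^3C_1\delta)$. Then (3) and (7) give $X_i^\omega\ge x$ and $Y_i^\omega\le\tau+C\delta$, so $T_\omega\le\tau+C\delta$. For a given box, the probability that there is no such firm is at most $\exp(-cn\delta^\gamma)$.

If $k\in\{0,d_z\}$, one box serves every $\omega$. Otherwise at most $C\delta^{-(d_x+1)d_z}$ boxes are needed. A union bound with $\delta=Ka_n$ and $K$ large completes the proof. □

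The next lemma collects standard facts about whitening, and we claim no novelty for it. Call a statistic *stable* if, for all fixed outputs and environments, it is a bounded and $C$-Lipschitz function of $(Y_1,\dots,Y_n)$ in the maximum norm. For statistics that are functions on $R_Z$ we use the supremum norm.

From now on costs are first clipped to $[-L-L^2,L+L^2]$. This changes nothing under the model, and it turns increases in $[0,\Delta]$ into increases in $[0,\Delta]$. An estimator is set to zero if an index set in its definition is empty. These index sets never depend on the costs, so the convention creates no reversal.

**Lemma 4** *Assume (A1)–(A4). There are estimators $\hat\mu$ and $\hat\sigma\in[1/L,L]$ such that $\hat\mu_1,\hat\sigma_1$ do not involve the costs, $\hat\mu_2,\hat\sigma_2$ are stable, and the following holds. Put*
$$\hat\varepsilon_i=\frac{W_i-\hat\mu(Z_i)}{\hat\sigma(Z_i)},\qquad I=\Big\{i:\hat\varepsilon_{1i}\ge\frac{x-\hat\mu_1(0)}{\hat\sigma_1(0)}\Big\}.$$
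*With probability tending to one uniformly over $\mathcal P$, the errors of $\hat\mu$, $\hat\sigma$ and all $\hat\varepsilon_i$ are uniformly at most $Ce_n$, and*
$$\{i:\varepsilon_{1i}\ge t+C_2e_n\}\subset I\subset\{i:\varepsilon_{1i}\ge t-C_2e_n\}. \tag{9}$$
*Moreover, for nonrandom sets $R\subset R_Z$ with $n\operatorname{vol}R\to\infty$,*
$$\min\{\varepsilon_{2i}:i\in I,\ Z_i\in R\}=\varphi(t)+O_P\big(e_n+(n\operatorname{vol}R)^{-1/\alpha}\big). \tag{10}$$
*In particular, the whitened estimator $T_{(\hat\mu,\hat\sigma)}$ has error $O_P(e_n+n^{-1/\alpha})$.*

**Proof.** Partition $R_Z$ into cubes of side $h\asymp e_n^{1/s}$, so that $nh^{d_z}e_n^2\asymp\log n$. On each cube, regress every component of $W$, and its square, on the polynomials of degree at most $\lceil s\rceil-1$.

In the rescaled monomial basis, (A1) bounds the smallest eigenvalue of the population Gram matrix of a cube below by some $2c$. Set the fit to zero if the cube is empty, or if its averaged empirical Gram matrix has an eigenvalue below $c$. For every design, the fit is then a linear map of the responses with norm at most $C$, from the maximum norm to the supremum norm.

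By the Chernoff and Hoeffding inequalities and a union bound, with probability tending to one every cube contains at least $cnh^{d_z}$ points, passes the eigenvalue test, and has stochastic error at most $Ce_n$. The bias is at most $Ch^s$, since the components of $\mu$ and $\mu^2+\sigma^2$ lie in $\mathcal H(s,C)$.

Let $\hat\sigma^2$ be the fitted second moment minus $\hat\mu^2$, clipped to $[L^{-2},L^2]$. Stability, the error bounds and (9) follow.

On the event (9), almost surely every $i\in I$ has $\varepsilon_{2i}\ge\varphi(t-C_2e_n)\ge\varphi(t)-Ce_n$. If $\delta\ge C_2e_n$, every firm with $\varepsilon_i\in\Gamma(\delta)$ belongs to $I$. By (3), some firm has $\varepsilon_i\in\Gamma(\delta)$ and $Z_i\in R$, except with probability at most $\exp(-cn\delta^\alpha\operatorname{vol}R)$. This proves (10). Taking $R=R_Z$ gives the last claim. □

**Proof of Theorem 3.**

*Lower bounds.* Let $X$ be uniform on $[-1,1]^{d_x}$ and put $\kappa(v)=(\delta-\frac12|v|_1)_+$. Let $\chi\ge0$ lie in a fixed Hölder ball of order $s$, with $\chi(0)=0$. Define
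$$Y^0=\mathbf 1'X+U-(\kappa(X)-U)_+,\qquad Y^1=\mathbf 1'X+U-\chi(Z).$$
The first cost equals $\mathbf 1'X-\kappa(X)+U+\min\{U,\kappa(X)\}$. Its frontier $\mathbf 1'v-\kappa(v)$ is increasing and Lipschitz. The map $u\mapsto u+\min(u,\kappa)$ has slopes in $[1,2]$, so the density bounds in (A3) and (A4) hold uniformly in small $\delta$. Hence both laws belong to $\mathcal P$. Their targets are $-\delta$ and $0$.

Build samples $S^0$ and $S^1$ from the same $(X_i,U_i,Z_i)$. Except with probability at most $Cn\delta^\alpha P(\chi(Z)<\delta)$, no firm has both $U_i<\kappa(X_i)$ and $\chi(Z_i)<\delta$. On that event,
$$0\le Y_i^0-Y_i^1\le\sup\chi\quad\text{for all }i.$$
We make three choices. In each, $c$ is so small that the event has probability at least $2/3$.

- For (i), take $\chi=g$ and $\delta=cn^{-1/(\alpha+d_z/r)}$. Then $T(S^0)\ge T(S^1)$, so one of the two errors is at least $\delta/2$.
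- For (ii), take $\delta=cb_n$ and $\chi(u)=\delta\chi_0(u/\delta^{1/s})$. Here $\chi_0$ is smooth with values in $[0,1]$, vanishes at $0$, and equals one for $|u|\ge1$. Then $T(S^0)\ge T(S^1)-\eta\delta$, so one of the errors is at least $(1-\eta)\delta/2$.
- For (iii), take $\chi=0$ and $\delta=cn^{-1/\alpha}$. The samples coincide, so for any estimator one of the errors is at least $\delta/2$.

Each choice gives (1).

*Upper bounds.* Put $\zeta(u)=\mu_2(u)+\sigma_2(u)\varphi(t)$. Then $\zeta\in\mathcal H(s,C)$, $\zeta(0)=\tau$, and $Y_i-\zeta(Z_i)=\sigma_2(Z_i)\{\varepsilon_{2i}-\varphi(t)\}$. So (10) gives
$$\min\{Y_i-\zeta(Z_i):i\in I,\ Z_i\in R\}=O_P\big(e_n+(n\operatorname{vol}R)^{-1/\alpha}\big). \tag{11}$$
Since $\alpha>2$, $e_n$ is smaller than $b_n$ by a power of $n$.

On a cube of side comparable to $H$, let $\Pi$ be the $L^2$ projection onto polynomials of degree at most $\lceil s\rceil-1$. By rescaling and the equivalence of norms in finite dimension,
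$$\|\Pi\psi\|_\infty\le C\|\psi\|_\infty,\qquad|\Pi\psi(u)-\Pi\psi(u')|\le C\|\psi\|_\infty|u-u'|/H. \tag{12}$$
Also $\|\Pi\psi-\psi\|_\infty\le CH^s$ for $\psi\in\mathcal H(s,C)$.

*Part (i).* Let $H^r=n^{-1/(\alpha+d_z/r)}$, so that $(nH^{d_z})^{-1/\alpha}=H^r$. Put $\xi_0=\nabla\zeta(0)$ if $s>1$, and $\xi_0=0$ otherwise. Let $\Lambda$ bound $|\xi_0|$ over $\mathcal P$. The estimator
$$T=\sup_{|\xi|\le\Lambda}\ \min\{Y_i-\xi'Z_i:i\in I,\ |Z_i|\le H\}$$
is nondecreasing in the costs. For $|Z_i|\le H$,
$$Y_i-\xi'Z_i=\tau+\{Y_i-\zeta(Z_i)\}+(\xi_0-\xi)'Z_i+O(H^r).$$
Taking $\xi=\xi_0$ and using (11) gives $T\ge\tau-O_P(H^r)$. For any $\xi$, we have $(\xi_0-\xi)'u\le0$ on one of the $2^{d_z}$ orthants of $[-H,H]^{d_z}$. Applying (11) to each orthant gives $T\le\tau+O_P(H^r)$.

*Part (ii).* The function $\hat\zeta=\hat\mu_2+\hat\sigma_2\min_{i\in I}\hat\varepsilon_{2i}$ is stable, and $\|\hat\zeta-\zeta\|_\infty=O_P(e_n+n^{-1/\alpha})$. Let $H^s=b_n$, let $\Pi$ act on $[-H,H]^{d_z}$, and fix $\theta\in(0,1)$. Put
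$$T=\min\{Y_i-\Pi\hat\zeta(Z_i)+\Pi\hat\zeta(0):i\in I,\ |Z_i|\le\theta H\}.$$
By stability and (12), raising the costs by amounts in $[0,\Delta]$ lowers each term by at most $C\theta\Delta$. Choose $\theta$ with $C\theta\le\eta$. On the cube, $\|\Pi\hat\zeta-\zeta\|_\infty=O_P(b_n)$, so (11) gives $T-\tau=O_P(b_n)$.

*Part (iii).* Fix $\theta\le1/(2L)$ with $1/\theta$ an integer. Constants that depend on $\theta$ carry it as a subscript, and the $O$ and $O_P$ terms may also depend on $\theta$.

*A quantile near the frontier.* Let $F(w)=P(\varepsilon_2\le w\mid\varepsilon_1\ge t)$. By (3), there is a level $\nu=c\theta^\alpha$, the same for all of $\mathcal P$, such that $F(\varphi(t)+\theta)\ge2\nu$. Let $q$ be the $\nu$-quantile of $F$. By (A3) and (3), $F$ has a density bounded by $C$, so
$$c\nu\le q-\varphi(t)\le\theta.$$
For $0<u\le1/L$, integrating the bound in (A4) over $t\le v\le t+u/(2L)$ gives $F'(\varphi(t)+u)\ge cu^{\alpha-1}$. Hence $F'\ge c_\theta$ on $[q-c_\theta,q+c_\theta]$.

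Divide each cube of Lemma 4 into subcubes $Q$ of side $\theta h$, and put $I_Q=\{i\in I:Z_i\in Q\}$. Let $E^\pm=\{\varepsilon_1\ge t\pm C_2e_n\}$. By (A3), $P(E^-\setminus E^+)\le Ce_n$. So for fixed $K$ and large $n$, the two variables
$$1\{E^+,\ \varepsilon_2\le q+Ke_n\}-\nu1\{E^-\},\qquad \nu1\{E^+\}-1\{E^-,\ \varepsilon_2\le q-Ke_n\}$$
have means at least $(c_\theta K-C)e_n$.

With probability tending to one, every subcube contains at least $c_\theta e_n^{-2}\log n$ design points. Since $\varepsilon$ is independent of $Z$, Hoeffding's inequality applies conditionally on the design. For $K=K_\theta$ large, both variables then have positive sums over all subcubes simultaneously, with probability tending to one. With (9), this gives
$$\#\{i\in I_Q:\varepsilon_{2i}\le q-Ke_n\}<\nu\,\#I_Q<\#\{i\in I_Q:\varepsilon_{2i}\le q+Ke_n\} \tag{13}$$
for all $Q$. Summing over $Q$ gives the same inequalities for $I$.

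*A nearly monotone location estimator.* Put $\ell=\mu_2+q\sigma_2$. Let $\hat q$ be the empirical $\nu$-quantile of $\{\hat\varepsilon_{2i}:i\in I\}$. Let $\tilde\ell=\Pi(\hat\mu_2+\hat q\hat\sigma_2)$, projecting on each cube of side $h$. Order statistics are nondecreasing and 1-Lipschitz in the maximum norm, so $\hat\mu_2+\hat q\hat\sigma_2$ is stable with a constant independent of $\theta$. By (13), $\|\tilde\ell-\ell\|_\infty=O_P(e_n)$.

For $u\in Q$, let $\hat\ell(u)$ be the empirical $\nu$-quantile of
$$\{Y_i-\tilde\ell(Z_i)+\tilde\ell(u):i\in I_Q\}.$$
Since $Y_i-\ell(Z_i)=\sigma_2(Z_i)(\varepsilon_{2i}-q)$, (13) gives $\|\hat\ell-\ell\|_\infty=O_P(e_n)$.

Let a star denote the value after the costs have been raised by amounts in $[0,\Delta]$. For $i\in I_Q$ and $u\in Q$, (12) shows that $\tilde\ell(u)-\tilde\ell(Z_i)$ changes by at most $C\theta\Delta$. Hence, deterministically,
$$-C\theta\Delta\le\hat\ell^*(u)-\hat\ell(u)\le(1+C\theta)\Delta. \tag{14}$$

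*The estimator.* Choose $h_\theta>0$ such that $\sigma_2(0)/\sigma_2(u)\in[1-\theta,1+\theta]$ for $|u|\le h_\theta$, throughout $\mathcal P$. Let $w_i$ be $\hat\sigma_2(0)/\hat\sigma_2(Z_i)$ clipped to $[1-\theta,1+\theta]$. Let $m_i$ be $Y_i-\hat\ell(Z_i)$ clipped to $[-L\theta,0]$. Put
$$T=\hat\ell(0)+\min\{w_im_i:i\in I,\ |Z_i|\le h_\theta\}.$$
By (14) and the stability of $\hat\sigma_2$,
$$w_i^*m_i^*-w_im_i=w_i^*(m_i^*-m_i)+(w_i^*-w_i)m_i\ge-(1+\theta)(1+C\theta)\Delta-C\theta\Delta.$$
Using (14) once more at $u=0$, we find that $T$ has reversal at most $1+C\theta$. This is at most $\eta$ when $\theta$ is small.

For the accuracy, note that uniformly in $i$ and up to $O_P(e_n)$, $w_im_i$ equals $\sigma_2(0)/\sigma_2(Z_i)$ times the clipped value of $\sigma_2(Z_i)(\varepsilon_{2i}-q)$. This is a nondecreasing, $L$-Lipschitz function of $\varepsilon_{2i}$. At $\varepsilon_{2i}=\varphi(t)$ the clipping is inactive, and the value is $\sigma_2(0)\{\varphi(t)-q\}$ for every $i$. By (10) with $R=[-h_\theta,h_\theta]^{d_z}$,
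$$T=\ell(0)+\sigma_2(0)\{\varphi(t)-q\}+O_P(e_n+n^{-1/\alpha})=\tau+O_P(e_n+n^{-1/\alpha}).$$
Finally, $e_n=o(n^{-1/\alpha})$ when $s(\alpha-2)>d_z$. □
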